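\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\title{On the Topology-Free Convergence of Variance-Reduced Algorithms for\\ Decentralized Stochastic Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex stochastic optimization on a network of $K$ devices with homogeneous data and mean-squared smooth stochastic gradients. Suppose that an oracle call and a transmission to a neighbor each take one unit of time. We develop an algorithm that finds an $\eps$-stationary point in time $O(\eps^{-2}+K^{-1}\eps^{-3})$ on \emph{every} connected graph. The bound involves no diameter, spectral gap or logarithm, and no zero-respecting algorithm improves on it even on the complete graph. Thus a path gives linear speedup over the same range of $K$ as a central server. For arbitrary device speeds and link latencies, we determine the optimal time up to logarithmic factors. For heterogeneous data, we give a bound in which the diameter appears only multiplied by the Hessian dissimilarity.
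\end{abstract}

\section{Introduction}
Machine learning models are increasingly trained by many devices that communicate only with their neighbors. The hope is linear speedup: $K$ devices should finish $K$ times sooner than one. The obstacle is that information needs time to cross the network. This paper determines the cost of that delay for the \textit{decentralized stochastic optimization problem}
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d} F(x)=\frac1K\sum_{k=1}^K F^{(k)}(x),\qquad \nabla F^{(k)}(x)=\E_{\xi\sim\mathcal{D}^{(k)}}[G(x;\xi)],
\end{equation}
where $F$ is smooth and nonconvex, $G$ is a stochastic gradient, and $\mathcal{D}^{(k)}$ is the distribution on device $k$. The goal is an \emph{$\eps$-stationary point}, that is, a random $\hat x$ with $\E\|\nabla F(\hat x)\|^2\le\eps^2$. Except in Section~\ref{sec:het}, the data are homogeneous: all $\mathcal{D}^{(k)}$ are equal.

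On a single machine, variance-reduced algorithms \cite{fang,cutkosky} need $O(\eps^{-3})$ samples, which is optimal \cite{arjevani}. Their decentralized versions \cite{xin,luo} need $O(K^{-1}\eps^{-3})$ samples per device. However, their time bounds have a second term that grows with the diameter $D$ or the inverse spectral gap. Linear speedup is therefore guaranteed only after a transient phase whose length depends on the network.

In two settings such a term is known to be necessary. With arbitrarily heterogeneous data, time $\Omega(D\eps^{-2})$ can be required \cite{lu}. With homogeneous data and an oracle that merely has bounded variance, a long path requires time $\tilde\Omega(\eps^{-3})$, whereas a large complete graph needs only $O(\eps^{-2})$ \cite{tyurin24}. Neither result covers homogeneous data with the mean-squared smooth oracles that variance reduction uses. To our knowledge, the optimal time in this setting, and whether it depends on the topology at all, have remained open.

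Our starting point is the mechanism behind Gao's algorithm LocalBSGVR for federated bilevel optimization \cite{gao}. With homogeneous data, the gradient differences that a device computes from its own samples are valid for the global problem. A variance-reduced estimator can therefore be advanced locally and averaged only every $p$ iterations without losing linear speedup. On a graph, a global average takes time of order $D$, and a single period $p\approx D$ leaves a power of $D$ in the bound. We use the mechanism at all periods $p=1,2,4,\dots$ at once, with an average of period $p$ involving only devices that can be reached within $p$ iterations.

\subsection{Contribution}
We develop the multi-period variance reduction (MPVR) algorithm. It rests on a simple count. In $p$ iterations the iterate moves a distance of order $p\eps$, so about $p^2$ samples estimate the change of the gradient to accuracy $\eps$. In any large connected graph, at least $p$ devices lie within distance $p$ of a given one, and they draw $p^2$ samples in time $p$. Even a path thus supplies just enough samples for every period.

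This count alone loses a logarithm, because the errors of the different periods add up. We remove it by estimating \emph{second} differences of the gradient along the trajectory. Second differences at different periods are almost orthogonal, so their total variance is bounded independently of the number of periods. No additional smoothness is needed. Our results are as follows.
\begin{itemize}
\item On every connected graph with unit costs, the optimal time is $\Theta(\eps^{-2}+K^{-1}\eps^{-3})$, with constants independent of the graph. MPVR attains it while sending at most four vectors per link per unit of time.
\item For arbitrary speeds and latencies, the optimal time is $\tilde\Theta(\Lambda\eps^{-2})$ for an explicit network parameter $\Lambda$. The lower bound uses a new hard instance that interleaves all noise scales.
\item For heterogeneous data with Hessian dissimilarity $\delta$, we obtain time $\tilde O((1+\delta D)\eps^{-2}+K^{-1}\eps^{-3})$. This is nearly optimal on paths, rings and grids.
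\end{itemize}
As in \cite{lu,tyurin24}, optimality refers to zero-respecting algorithms, defined in Section~\ref{sec:lower}.

\begin{table}[h]
\centering
\begin{tabular}{l|cc|c}
\toprule
Method & Time & Time on a long ring & Topology-free\\
\midrule
Fragile SGD \cite{tyurin24} & $O(\frac{D}{\eps^2}+\frac1{K\eps^4})$ & $O(\eps^{-3})$ & no\\[2pt]
STEM \cite{khanduri}, LocalBSGVR \cite{gao} & $O(\frac{D}{\eps^2}+\frac1{K\eps^3})$ & $O(\eps^{-5/2})$ & no\\[2pt]
CE-LSGD \cite{patel} & $O(\frac{\sqrt D}{\eps^2}+\frac1{K\eps^3})$ & $O(\eps^{-7/3})$ & no\\
\midrule
MPVR (Corollary~\ref{cor:unit}) & $O(\frac1{\eps^2}+\frac1{K\eps^3})$ & $O(\eps^{-2})$ & yes\\[2pt]
Lower bound (Theorem~\ref{thm:lower}) & $\Omega(\frac1{\eps^2}+\frac1{K\eps^3})$ & $\Omega(\eps^{-2})$ & \\
\bottomrule
\end{tabular}
\caption{Time to reach an $\eps$-stationary point with homogeneous data and unit costs. Logarithms are omitted for the baselines. Server-based methods are run with period $D$, averaging over a spanning tree. On the ring, each method uses its best number of devices. Fragile SGD does not require mean-squared smoothness.}
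\end{table}

\section{Related Work}
\subsection{Decentralized Stochastic Optimization}
Decentralized SGD matches the centralized rate after a transient phase \cite{lian,pu}. The length of this phase has been studied for variance-reduced methods \cite{xin,luo} and for bilevel problems \cite{gaogu,kong}. In all of these bounds it depends on the network. Vogels et al.\ \cite{vogels22} showed that the spectral gap is too pessimistic a measure for homogeneous data.

Closest to our question is the work of Tyurin and Richt\'arik \cite{tyurin23,tyurin24}, who determined the optimal time under bounded variance, for arbitrary speeds and latencies, up to a logarithm. We follow their model and their use of geometric waiting times in lower bounds. Variance reduction with unequal speeds and a central server is studied in \cite{freya,rennala}. We know of no earlier bounds under mean-squared smoothness that match for all networks.

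\subsection{Variance Reduction with Local Updates}
Periodic averaging of a variance-reduced momentum was analyzed by Khanduri et al.\ \cite{khanduri} for single-level problems and by Gao \cite{gao} for homogeneous bilevel problems. With period $p$ and $T$ calls per device, the squared gradient norm is $\tilde O(p/T+(KT)^{-2/3})$. Building on \cite{murata}, Patel et al.\ \cite{patel} reduced the first term to $\sqrt p/T$ for homogeneous data. This gives the best previous bound we know for our problem.

Several of our ingredients have precedents. Multiple averaging periods appear in hierarchical SGD \cite{wang}, and nested or dyadic reference points in \cite{zhou,asi}. Overlapping an average with later iterations appears in \cite{zhu}, and relaying over a spanning tree in \cite{vogels21}. Lemma~\ref{lem:bessel} is a Bessel inequality of the kind familiar from Haar wavelets. Our hard function modifies those of \cite{carmon,arjevani}. What is new is the second-difference estimator, its schedule, and the multi-scale lower bound.

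\section{Preliminaries}
\paragraph{Network model.}
The devices are the vertices of a connected undirected graph with nonnegative link latencies, and $\rho(k,l)$ is the latency of a shortest path. Device $k$ makes oracle calls one at a time, each taking time $\tau_k>0$. A call draws a fresh sample $\xi$ and returns $G(\cdot;\xi)$ at up to three points chosen when the call starts. Communication may overlap with calls, and other computation is free. In a \emph{unit network}, all $\tau_k$ and all link latencies equal $1$.

For a device $o$, let
\begin{equation}\label{eq:Lambda}
N_o(r)=\sum_{k:\rho(o,k)\le r}\Big\lfloor\frac r{\tau_k}\Big\rfloor,\qquad
R_o(n)=\min\{r:N_o(r)\ge n\},\qquad
\Lambda_J=\min_o\max_{0\le j\le J}\frac{R_o(4^j)}{2^j}.
\end{equation}
Up to a constant factor, $R_o(n)$ is the time that $o$ needs to order and receive $n$ samples.

\paragraph{Assumptions.}
We make the standard assumptions of variance reduction \cite{fang,arjevani}.
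\begin{assumption}\label{as:gap}
$F(x_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
For all $x$, $\E G(x;\xi)=\nabla F(x)$ and $\E\|G(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:mss}
For all $x,x'$, $\E\|G(x;\xi)-G(x';\xi)\|^2\le L^2\|x-x'\|^2$.
\end{assumption}
By Jensen's inequality, $\nabla F$ is $L$-Lipschitz. From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\paragraph{A multi-period expansion.}
Fix $J\ge1$. For an iteration $t\ge0$ and a level $0\le j\le J$, define the \emph{anchor}
\[
a_j(t)=2^j\big(\lfloor t/2^j\rfloor-1\big)+1 .
\]
Directly from the definition,
\begin{equation}\label{eq:anchors}
a_0(t)=t,\qquad a_j(t)-a_{j+1}(t)\in\{2^j,2^{j+1}\},\qquad 0\le t-a_j(t)<2^{j+1}.
\end{equation}
Let $g$ be a sequence of vectors with $g(s)=g(0)$ for $s\le0$. For $j<J$, define the slopes and their differences
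\begin{equation}
m_j[g](t)=\frac{g(a_j(t))-g(a_{j+1}(t))}{a_j(t)-a_{j+1}(t)},\qquad w_j[g](t)=m_j[g](t)-m_{j+1}[g](t),
\end{equation}
where $m_J=0$. Put $w_J[g](t)=g(a_J(t))$. Each $w_j[g](t)$ is a linear combination of at most three values of $g$, taken at indices no larger than $a_j(t)$. It depends on $t$ only through $\lfloor t/2^j\rfloor$.

\begin{lemma}\label{lem:identity}
For every $t\ge0$, $\;g(t)=w_J[g](t)+\sum_{j<J}(t-a_{j+1}(t))\,w_j[g](t)$.
\end{lemma}

\begin{lemma}\label{lem:bessel}
Let $\mathcal{E}=\sum_{s=1}^{T-1}\|g(s)-g(s-1)\|^2$. Then
\[
\text{(a)}\quad\sum_{t=0}^{T-1}\|m_j[g](t)\|^2\le2\mathcal{E}\ \text{ for each } j,\qquad
\text{(b)}\quad\sum_{j<J}\sum_{t=0}^{T-1}\|w_j[g](t)\|^2\le752\,\mathcal{E}.
\]
\end{lemma}
The important feature of (b) is that the constant does not depend on $J$. All proofs are in the appendix.

\section{Multi-Period Algorithms for Decentralized Stochastic Optimization Problems}

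\begin{algorithm}[h]
\caption{MPVR, as run by the leader $o$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $\eta>0$, integers $J,T\ge1$. Set $x_s=x_0$ for $s<0$, and write $g_\xi(s)=G(x_s;\xi)$.
\FOR{$t=1-2^J,\dots,T-1$}
\FOR{all integers $0\le j\le J$ and $0\le i<T/2^j$ with $t=(i-1)2^j+1$}
\STATE Issue \emph{request} $(j,i)$: ask for the average $\hat w_{j,i}$ of $w_j[g_\xi](i2^j)$ over $4^j$ fresh samples $\xi$, to be delivered by the end of iteration $i2^j$.
\ENDFOR
\IF{$t\ge0$}
\STATE At the end of the iteration, set $u_t=\hat w_{J,\lfloor t/2^J\rfloor}+\sum_{j<J}(t-a_{j+1}(t))\,\hat w_{j,\lfloor t/2^j\rfloor}$.
\STATE $x_{t+1}=x_t-\eta u_t$.
\ENDIF
\ENDFOR
\STATE Output $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Multi-Period Variance Reduction}
In Algorithm~\ref{alg}, one device, the leader, holds the iterate. It estimates the gradient by applying Lemma~\ref{lem:identity} to $g(s)=\nabla F(x_s)$ and replacing each term by a sample average. The level-$j$ average is renewed with period $2^j$.

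Request $(j,i)$ involves at most three iterates, of which the latest has index $(i-1)2^j+1$. They are all available when the request is issued. The network then has $2^j$ iterations to answer, and the leader keeps moving in the meantime. Because the data are homogeneous, it does not matter which devices draw the samples.

Theorem~\ref{thm:rate} shows that MPVR converges like exact gradient descent, down to the noise of its top level.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:gap}--\ref{as:mss}, Algorithm~\ref{alg} with $\eta=1/(111L)$ satisfies
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2\le\frac{222L\Delta}{T}+\frac{\sigma^2}{4^J}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:schedule} bounds the duration of an iteration.

\begin{theorem}\label{thm:schedule}
Suppose that $R_o(4^j)\le2^j\lambda$ for $0\le j\le J$. Then there is a deterministic schedule in which every iteration lasts $9\lambda$ and every request is answered on time. On a unit network with integer $\lambda$, the schedule sends over each link, per unit of time, at most three vectors away from the leader and one toward it.
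\end{theorem}

In the next two corollaries and in Section~\ref{sec:lower}, $J$ is the least integer with $4^J\ge2\sigma^2/\eps^2$.

\begin{corollary}\label{cor:general}
Let Assumptions~\ref{as:gap}--\ref{as:mss} hold and $\eps\le\min\{\sigma,L\Delta/\sigma\}$. On any network, MPVR finds an $\eps$-stationary point in time $O(\Lambda_JL\Delta/\eps^2)$, with $O(L\Delta\sigma/\eps^3)$ oracle calls in total.
\end{corollary}

\begin{corollary}\label{cor:unit}
Under the same conditions, on every unit network and with any device as leader, MPVR finds an $\eps$-stationary point in time
\begin{equation}\label{eq:main}
O\Big(\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma}{K\eps^3}\Big).
\end{equation}
\end{corollary}

\begin{remark}
By Corollary~\ref{cor:unit}, linear speedup holds for all $K\le\sigma/\eps$ on every graph. The bounds derived from \cite{gao,khanduri} give it only for $KD\lesssim\sigma/\eps$, and the bound derived from \cite{patel} only for $K\sqrt D\lesssim\sigma/\eps$. Throughout our range, $D<K\le L\Delta/\eps^2$, so broadcasting $\hat x$ to all devices does not change \eqref{eq:main}.
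\end{remark}

\begin{remark}
If a sample may be evaluated at only two points, one can estimate the slopes in $g(t)=g(a_J)+\sum_{j<J}(a_j-a_{j+1})m_j$ instead. The proof of Theorem~\ref{thm:rate} then applies with Lemma~\ref{lem:bessel}(a), and the constant $110^2$ in \eqref{eq:error} becomes $8J$. The time grows by a factor $O(\sqrt J)$ and remains independent of the topology.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}
Let $x_0=0$. Device $k$ \emph{knows} coordinate $i$ at time $S$ if some device $l$ obtained, by time $S-\rho(l,k)$, an oracle answer whose $i$-th coordinate is nonzero. A possibly randomized algorithm is \emph{zero-respecting} if every point that a device queries or outputs is supported on the coordinates it knows. This includes MPVR and all methods that form linear combinations of stochastic gradients. In the lower bounds, messages may have any size and a call may use any finite number of points.

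\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\eps\le\sigma/32$ and $L\Delta\ge C\sigma\eps$. For every network there is an instance satisfying Assumptions~\ref{as:gap}--\ref{as:mss} on which every zero-respecting algorithm needs the following time to output an $\eps$-stationary point.
\begin{enumerate}
\item[(a)] For a unit network: $\Omega\big(\frac{L\Delta}{\eps^2}+\frac{L\Delta\sigma}{K\eps^3}\big)$.
\item[(b)] For any network: $\Omega\big(\frac{\Lambda_JL\Delta}{\iota\,\eps^2}\big)$, where $\iota=J^{3/2}\log(2KL\Delta/\eps^2)$, provided that $L\Delta\ge C\iota\sigma\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) adapts the bounds of \cite{carmon,arjevani} and shows that \eqref{eq:main} is tight. Part (b) needs a new construction. An instance with a single noise scale $j$ can be solved in whichever part of the network suits that scale, so it yields only $\max_j\min_o$ in place of the $\min_o\max_j$ of \eqref{eq:Lambda}. Our instance forces one location to be good at all scales.
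\end{remark}

\begin{remark}
As an example with unequal speeds, take zero latencies, $\tau_k=\sqrt k$ and $K\ge4^J$. Then $\Lambda_J=1$, so MPVR is as fast, up to a constant, as exact gradient descent on the fastest device. Waiting in each iteration for a minibatch of size $\sigma/\eps$, as SPIDER \cite{fang} would, is slower by a factor of order $\sqrt{\sigma/\eps}$.
\end{remark}

\subsection{Multi-Period Variance Reduction with Heterogeneous Data}\label{sec:het}
For $j<J$, adding a constant to $g$ does not change $w_j[g]$. Nearby devices therefore remain useful even when their gradients are far from $\nabla F$. We make one change to MPVR: at levels with $2^j\lambda\ge D$, a request averages $\lceil4^j/K\rceil$ samples from \emph{every} device.

\begin{theorem}\label{thm:het}
Consider a unit network of diameter $D\ge1$. Let Assumption~\ref{as:gap} hold for $F$, and Assumptions~\ref{as:var}--\ref{as:mss} for each pair $(F^{(k)},\mathcal{D}^{(k)})$. Suppose that each $\nabla F^{(k)}-\nabla F$ is $\delta$-Lipschitz, where $\delta\le2L$.
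\begin{enumerate}
\item[(a)] If $\eps\le\min\{\sigma/D,L\Delta/\sigma\}$, the modified algorithm finds an $\eps$-stationary point in time
\[
O\Big(\sqrt{\log(2\sigma/\eps)}\,\Big[\frac{(L+\delta D)\Delta}{\eps^2}+\frac{L\Delta\sigma}{K\eps^3}\Big]\Big).
\]
\item[(b)] Suppose that two sets of at least $K/4$ devices each are at distance $D'\ge1$. If $\eps\le\sigma/32$, $L\Delta\ge C\sigma\eps$ and $\delta\Delta\ge C\eps^2$ for a large absolute constant $C$, then every zero-respecting algorithm needs time $\Omega\big(\frac{(L+\delta D')\Delta}{\eps^2}+\frac{L\Delta\sigma}{K\eps^3}\big)$ on some such instance.
\end{enumerate}
\end{theorem}

\begin{remark}
On paths, rings and square grids one can take $D'=\Omega(D)$, so the two bounds differ by $O(\sqrt{\log(2\sigma/\eps)})$. On every graph, the upper bound is independent of the topology as long as $\delta D\le L(1+\sigma/(K\eps))$.
\end{remark}

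\section{Conclusion}
Periodic averaging of variance-reduced estimators, applied at all periods at once, removes the cost of the topology in homogeneous nonconvex optimization. Every connected unit network has the same optimal time as the complete graph, up to an absolute constant. Logarithmic gaps remain for general speeds and latencies and for heterogeneous data. MPVR uses a leader and a schedule computed from the network, and we do not know whether a symmetric gossip method can do as well.

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{shamir} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{asi} H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. \emph{ICML}, 2021.
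\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{cutkosky} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem{fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{gao} H. Gao. On the convergence of momentum-based algorithms for federated bilevel optimization problems. arXiv:2204.13299, 2022.
\bibitem{gaogu} H. Gao, B. Gu, M. T. Thai. On the convergence of distributed stochastic bilevel optimization algorithms over a network. arXiv:2206.15025, 2022.
\bibitem{khanduri} P. Khanduri et al. STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. \emph{NeurIPS}, 2021.
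\bibitem{kong} B. Kong, S. Zhu, S. Lu, X. Huang, K. Yuan. Decentralized bilevel optimization: A perspective from transient iteration complexity. arXiv:2402.03167, 2024.
\bibitem{lian} X. Lian et al. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{lu} Y. Lu, C. De Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem{luo} L. Luo, H. Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. Preprint, 2022.
\bibitem{murata} T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. \emph{ICML}, 2021.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. \emph{NeurIPS}, 2022.
\bibitem{pu} S. Pu, A. Olshevsky, I. Paschalidis. Asymptotic network independence in distributed stochastic optimization for machine learning. \emph{IEEE Signal Process. Mag.}, 2020.
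\bibitem{rennala} Z. Tovmasyan, A. Maranjyan, P. Richt\'arik. Rennala MVR: Improved time complexity for parallel stochastic optimization via momentum-based variance reduction. Preprint, 2026.
\bibitem{freya} A. Tyurin, K. Gruntkowska, P. Richt\'arik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. \emph{NeurIPS}, 2024.
\bibitem{tyurin23} A. Tyurin, P. Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. \emph{NeurIPS}, 2023.
\bibitem{tyurin24} A. Tyurin, P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. \emph{NeurIPS}, 2024.
\bibitem{vogels21} T. Vogels et al. RelaySum for decentralized deep learning on heterogeneous data. \emph{NeurIPS}, 2021.
\bibitem{vogels22} T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. \emph{NeurIPS}, 2022.
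\bibitem{wang} J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. \emph{AAAI}, 2022.
\bibitem{xin} R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. \emph{ICML}, 2021.
\bibitem{zhou} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{zhu} L. Zhu, H. Lin, Y. Lu, Y. Lin, S. Han. Delayed gradient averaging: Tolerate the communication latency for federated learning. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:identity}--\ref{lem:bessel} and Theorem~\ref{thm:rate}}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Since $t-a_0=0$ and $m_J=0$, summation by parts gives
\[
\sum_{j<J}(t-a_{j+1})(m_j-m_{j+1})=\sum_{j<J}(a_j-a_{j+1})m_j=g(t)-g(a_J).\qedhere
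\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $y(s)=g(s)-g(s-1)$ for $1\le s\le T-1$, and $y(s)=0$ for all other integers $s$. For $j\ge0$ and $i\in\mathbb{Z}$, let $\mu_{j,i}$ be the mean of $y$ over the integers in $(1+i2^j,\,1+(i+1)2^j]$. Put
\[
b_{j,i}=\mu_{j,i+1}-\mu_{j,i},\qquad \mathcal{E}_j=2^j\sum_i\|\mu_{j,i}\|^2 .
\]
We have $\mathcal{E}_0=\mathcal{E}$ and $\mu_{j+1,i}=(\mu_{j,2i}+\mu_{j,2i+1})/2$. The parallelogram law gives
\begin{equation}\label{eq:haar}
\mathcal{E}_j-\mathcal{E}_{j+1}=2^{j-1}\sum_i\|b_{j,2i}\|^2 .
\end{equation}

(a) Let $j<J$, $0\le t<T$ and $i=\lfloor t/2^j\rfloor$. The slope $m_j(t)$ is the mean of $y$ over $(a_{j+1}(t),a_j(t)]$. By \eqref{eq:anchors}, it is a convex combination of $\mu_{j,i-3}$ and $\mu_{j,i-2}$. Each $i$ corresponds to at most $2^j$ values of $t$, so $\sum_t\|m_j(t)\|^2\le2\mathcal{E}_j\le2\mathcal{E}$.

(b) Let $B^2=\sum_{j\ge0}\sum_i2^j\|b_{j,i}\|^2$. This is finite: once $2^j>T$, at most two means of level $j$ are nonzero, and each has norm at most $2^{-j}\sum_s\|y(s)\|$. Write $B^2=B_e^2+B_o^2$, separating even and odd $i$. Summing \eqref{eq:haar} gives $B_e^2\le2\mathcal{E}$. For the odd terms, the identity
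\[
b_{j,2i+1}=b_{j+1,i}-\tfrac12(b_{j,2i}+b_{j,2i+2})
\]
and Minkowski's inequality give $B_o\le B/\sqrt2+B_e$. Hence $B^2\le B_e^2+(B/\sqrt2+B_e)^2$. Solving this quadratic inequality yields $B\le(\sqrt2+\sqrt6)B_e$, so $B^2\le30\mathcal{E}$.

Now let $j\le J-2$ and $i=\lfloor t/2^j\rfloor$. By \eqref{eq:anchors}, both $m_j(t)$ and $m_{j+1}(t)$ are convex combinations of $\mu_{j,i-7},\dots,\mu_{j,i-2}$. Therefore $\|w_j(t)\|\le\sum_{l=i-7}^{i-3}\|b_{j,l}\|$. By Cauchy--Schwarz,
\[
\sum_{j\le J-2}\sum_t\|w_j(t)\|^2\le25B^2\le750\,\mathcal{E}.
\]
The remaining term $w_{J-1}=m_{J-1}$ contributes at most $2\mathcal{E}$ by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\bar g(s)=\nabla F(x_s)$, $e_t=u_t-\nabla F(x_t)$ and $\zeta_{j,i}=\hat w_{j,i}-w_j[\bar g](i2^j)$. By Lemma~\ref{lem:identity},
\begin{equation}\label{eq:et}
e_t=\zeta_{J,\lfloor t/2^J\rfloor}+\sum_{j<J}(t-a_{j+1}(t))\,\zeta_{j,\lfloor t/2^j\rfloor}.
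\end{equation}
Order the requests by the iteration in which they are issued, breaking ties by level. A request issued in iteration $a$ involves only points $x_s$ with $s\le a$. These are determined by the $u_t$ with $t<a$, and hence by requests issued before iteration $a$. So the $\zeta_{j,i}$ form a martingale difference sequence in this order. They are square integrable by induction, and thus orthogonal.

Let $\xi$ be one further sample, independent of the whole run. Then $\E\|\zeta_{J,i}\|^2\le\sigma^2/4^J$, and $\E\|\zeta_{j,i}\|^2\le4^{-j}\E\|w_j[g_\xi](i2^j)\|^2$ for $j<J$. The same $\xi$ serves all levels because the data are homogeneous. The coefficients in \eqref{eq:et} are deterministic, and $(t-a_{j+1}(t))^2\le16\cdot4^j$. Hence
\[
\E\|e_t\|^2\le\frac{\sigma^2}{4^J}+16\sum_{j<J}\E\|w_j[g_\xi](t)\|^2 .
\]
Sum over $t$, apply Lemma~\ref{lem:bessel}(b) to each realization of $g_\xi$, and then use Assumption~\ref{as:mss} conditionally on the run. Since $16\cdot752\le110^2$,
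\begin{equation}\label{eq:error}
\sum_{t<T}\E\|e_t\|^2\le\frac{T\sigma^2}{4^J}+110^2L^2\eta^2\sum_{t<T}\E\|u_t\|^2 .
\end{equation}
By $L$-smoothness,
\begin{equation}\label{eq:descent}
F(x_{t+1})\le F(x_t)-\frac\eta2\Big(\|\nabla F(x_t)\|^2+(1-L\eta)\|u_t\|^2-\|e_t\|^2\Big).
\end{equation}
For $\eta=1/(111L)$ we have $1-L\eta\ge110^2L^2\eta^2$. Summing \eqref{eq:descent} and inserting \eqref{eq:error} therefore gives $\sum_{t<T}\E\|\nabla F(x_t)\|^2\le2\Delta/\eta+T\sigma^2/4^J$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:schedule} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
The \emph{window} of request $(j,i)$ is the time occupied by iterations $(i-1)2^j+1,\dots,i2^j$. Its length is $9r$, where $r=2^j\lambda$. Any two windows are nested or have disjoint interiors.

Cut the time axis of device $k$ into consecutive \emph{slots} of length $\tau_k$. A slot is \emph{eligible} for a request if it lies in the middle third of the window and its device satisfies $\rho(o,k)\le r$. The points can reach such a device before the slot begins, and the result can return before the window ends. An interval of length $3r$ contains at least
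\[
\max\{0,\lfloor3r/\tau_k\rfloor-1\}\ge2\lfloor r/\tau_k\rfloor
\]
whole slots of device $k$. So a level-$j$ request has at least $2N_o(r)\ge2\cdot4^j$ eligible slots.

Assign eligible slots to the requests greedily, in order of increasing level. When a level-$j$ request is reached, its eligible slots can have been taken only by lower-level requests whose windows lie inside its own. These have taken at most $\sum_{j'<j}2^{j-j'}4^{j'}<4^j$ slots. At least $4^j$ remain, as required.

On a unit network, route all messages along a breadth-first tree rooted at $o$. Reserve for level $j$ the integer times congruent to $2^j$ modulo $2^{j+1}$. These classes are disjoint. For a window $[S,S+9r]$, choose reserved times $s\in[S,S+2r)$ and $s'\in(S+7r,S+9r]$. The points leave the leader at time $s$ and reach depth $v\le r$ at time $s+v\le S+3r$. A device at depth $v\le r$ sends the sum of the results in its subtree to its parent at time $s'-v\ge S+6r$. Different requests have different $s$ and different $s'$. Thus no two requests use a link in the same direction at the same time.
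\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:general} and~\ref{cor:unit}]
Take $T=\lceil444L\Delta/\eps^2\rceil$. By Theorem~\ref{thm:rate}, $\hat x$ is $\eps$-stationary. The conditions on $\eps$ give $J\ge1$ and $2^J\le3\sigma/\eps\le3L\Delta/\eps^2$. The total time is at most $9\lambda(T+2^J)=O(\lambda L\Delta/\eps^2)$. The number of calls is $\sum_{j\le J}\lceil T/2^j\rceil4^j=O(T2^J)$. Choosing the best leader and $\lambda=\Lambda_J$ proves Corollary~\ref{cor:general}.

In a connected graph, a ball of integer radius $r$ has at least $\min\{r+1,K\}$ vertices. On a unit network we therefore have $N_o(r)\ge\min\{r^2,rK\}$, and so
\begin{equation}\label{eq:unitR}
R_o(4^j)\le\max\{2^j,\lceil4^j/K\rceil\}\le2^j(1+2^J/K)
\end{equation}
for every $o$ and $j\le J$. Taking $\lambda=\lceil1+2^J/K\rceil$ proves Corollary~\ref{cor:unit}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
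Put $Q=L\Delta/\eps^2$ and $J'=J-5$. Since $\eps\le\sigma/32$, we have $J'\ge1$ and
\begin{equation}\label{eq:Jprime}
\frac{\sigma^2}{512\eps^2}\le4^{J'}\le\frac{\sigma^2}{128\eps^2}.
\end{equation}

\subsection{A chain with links of different lengths}
A \emph{word} is a sequence of scales $j_1,\dots,j_n\in\{0,\dots,J'\}$ in which neighbors differ by at most $1$. Let $\nu$ be its number of distinct scales, and put $\ell_i=2^{j_i}$ and $p_i=1/(4\ell_i^2)$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\phi(y)=2+\arctan y$. For $x\in\mathbb{R}^n$, write $y_i=x_i/\ell_i$ and $y_0=1$; in this section subscripts denote coordinates. Define
\begin{align}
H(x)&=\sum_{i=1}^n\ell_i\big[\psi(-y_{i-1})\phi(-y_i)-\psi(y_{i-1})\phi(y_i)\big],\label{eq:H}\\
h_i(x)&=\psi(|y_{i-1}|)\Big(1-\frac4{\ell_i}\max_{l\ge i}|x_l|\Big)_+,\qquad
\Gamma_i(x;z)=\partial_iH(x)-h_i(x)\Big(\frac{z_i}{p_i}-1\Big),\nonumber
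\end{align}
where the $z_i\sim\mathrm{Bernoulli}(p_i)$ are independent. Clearly $\E\Gamma(x;z)=\nabla H(x)$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] $H(0)-\inf H\le4\sum_i\ell_i$, and $\|\nabla H(x)\|\ge\frac12$ whenever $x_n=0$.
\item[(ii)] If $x_l=0$ for all $l\ge i$, then $\Gamma_l(x;z)=0$ for $l>i$, and $\Gamma_i(x;z)=-\psi(|y_{i-1}|)z_i/p_i$.
\item[(iii)] $\E\|\Gamma(x;z)-\nabla H(x)\|^2\le6\cdot4^{J'}$.
\item[(iv)] $\E\|\Gamma(x;z)-\Gamma(x';z)\|^2\le C_1^2\nu\|x-x'\|^2$. Also, the sum of any subset of the terms in \eqref{eq:H} has a $C_1$-Lipschitz gradient.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi'$ is even,
\begin{equation}\label{eq:partial}
\partial_iH(x)=-\psi(|y_{i-1}|)\phi'(y_i)-\frac{\ell_{i+1}}{\ell_i}\big[\psi'(-y_i)\phi(-y_{i+1})+\psi'(y_i)\phi(y_{i+1})\big],
\end{equation}
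where the second term is absent for $i=n$. Both terms are nonpositive.

(i) Each bracket in \eqref{eq:H} is at least $-4$, and $H(0)\le0$. If $x_n=0$, let $i$ be the first index with $|y_i|<1$. Then $|\partial_iH(x)|\ge\phi'(y_i)\ge\frac12$.

(ii) This follows from \eqref{eq:partial}, because $\psi(0)=\psi'(0)=0$ and $\phi'(0)=1$.

(iii) Suppose that $h_i(x)\ne0$ and $h_{i'}(x)\ne0$ with $i<i'$. Then
\[
\ell_{i'}/4\le\ell_{i'-1}/2<|x_{i'-1}|<\ell_i/4 .
\]
So the indices with $h_i(x)\neq0$ have distinct scales. The variance is therefore at most $\sum_{j\le J'}4\cdot4^j\le6\cdot4^{J'}$.

(iv) We have $\ell_i\ge1$, and adjacent lengths are within a factor $2$. Each term of \eqref{eq:partial} is thus an $O(1)$-Lipschitz function of $(x_{i-1},x_i,x_{i+1})$. This gives the claim about gradients. The function $h_i$ is $O(1/\ell_i)$-Lipschitz, so $(h_i(x)-h_i(x'))^2/p_i=O(\|x-x'\|^2)$. By the argument for (iii), at most $2\nu$ of these differences are nonzero.
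\end{proof}

Set $\beta=3\eps C_1\sqrt\nu/L$, $F(x)=3\eps\beta H(x/\beta)$ and $G(x;z)=3\eps\,\Gamma(x/\beta;z)$. By Lemma~\ref{lem:chain} and \eqref{eq:Jprime}, Assumptions~\ref{as:gap}--\ref{as:mss} hold provided that
\begin{equation}\label{eq:budget}
\sum_i\ell_i\le\frac{Q}{36C_1\sqrt\nu}.
\end{equation}
Suppose that, with probability at least $\frac12$, no device knows coordinate $n$ at the time of output. Then $\E\|\nabla F(\hat x)\|^2\ge\frac12(3\eps/2)^2>\eps^2$. It remains to bound from below the time at which coordinate $n$ becomes known.

\subsection{The path of discoveries}
A \emph{$(k,i)$-trial} is a call that device $k$ starts while the largest coordinate it knows is $i-1$, taken to be $0$ if it knows none. Whether a call is such a trial is determined before its sample is drawn. We may therefore supply the bits $z_i$ of successive $(k,i)$-trials from independent Bernoulli sequences drawn in advance, one for each pair $(k,i)$. Let $Y_{k,i}$ be the position of the first $1$ in this sequence. These variables are independent, and $\Pr(Y_{k,i}\le r)\le p_i\lfloor r\rfloor$.

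\begin{lemma}\label{lem:path}
If some device knows coordinate $n$ at time $S$, then there are devices $k_1,\dots,k_{n+1}$ such that
\[
S\ge\sum_{i=1}^nc_i,\qquad c_i=\tau_{k_i}Y_{k_i,i}+\rho(k_i,k_{i+1}).
\]
\end{lemma}

\begin{proof}
Let $S_{k,i}$ be the first time at which $k$ knows a coordinate of index at least $i$, and let $S_{k,0}=0$. Suppose $S_{k,i}<\infty$. Consider the calls whose answer has a nonzero coordinate of index at least $i$ and can reach $k$ by time $S_{k,i}$. Choose one that ends first, and let $l$ be its device.

When this call started, $l$ knew no coordinate of index at least $i$. Otherwise, by the triangle inequality, an earlier call would also qualify. By Lemma~\ref{lem:chain}(ii), the call is an $(l,i)$-trial with $z_i=1$. The $(l,i)$-trials run one after another, and none starts before $S_{l,i-1}$. Hence
\[
S_{k,i}\ge S_{l,i-1}+\tau_lY_{l,i}+\rho(l,k).
\]
Apply this for $i=n,n-1,\dots,1$.
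\end{proof}

\subsection{Unit networks}
First take the constant word of scale $0$, with $n=\lfloor Q/(36C_1)\rfloor$. Every $c_i$ is at least $1$, so the time is $\Omega(Q)$.

Next take the constant word of scale $J'$, with $n=\lfloor Q/(36C_12^{J'})\rfloor$. For large $C$, both values of $n$ are positive. By a union bound, $\Pr(\min_kY_{k,i}\le4^{J'}/K)\le\frac14$ for each $i$. By Markov's inequality, with probability at least $\frac12$ this event occurs for at most $n/2$ indices. In that case
\[
\sum_ic_i\ge\frac{n4^{J'}}{2K}=\Omega\Big(\frac{Q\sigma}{K\eps}\Big).
\]
The harder of the two instances proves (a).

\subsection{General networks}
Write $\Lambda=\Lambda_{J'}$. Since $N_o(4r)\ge4N_o(r)$, we have $R_o(4^{j+1})\le4R_o(4^j)$, and hence $\Lambda_J\le32\Lambda$.

Let $q=\lceil\log_4(2KQ)\rceil$, and define words by concatenation:
\[
W_0=(\underbrace{0,\dots,0}_{q}),\qquad W_j=(\underbrace{j,\dots,j}_{q},\,W_{j-1},\,W_{j-1},\,j).
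\]
The first $q$ indices of a copy of $W_j$ form its \emph{head}. Each $W_j$ begins and ends with $j$, so neighboring scales differ by at most $1$. By induction, the lengths $\ell_i$ in $W_j$ sum to at most $(q+1)(j+1)2^j$. Our word consists of
\[
M=\Big\lfloor\frac{Q}{36C_1(J'+1)^{3/2}(q+1)2^{J'}}\Big\rfloor
\]
copies of $W_{J'}$. It satisfies \eqref{eq:budget}, and the hypothesis $L\Delta\ge C\iota\sigma\eps$ gives $M\ge1$.

By the definition of $\Lambda$, every device $o$ has a scale $j(o)\le J'$ with $R_o(4^{j(o)})\ge2^{j(o)}\Lambda$. Put $r(o)=2^{j(o)}\Lambda/2$, so that $N_o(r(o))<4^{j(o)}$. Call an index $i$ of scale $j(o)$ \emph{fast for $o$} if some device $k$ has both $\rho(o,k)\le r(o)$ and $\tau_kY_{k,i}\le r(o)$. This has probability at most $p_iN_o(r(o))<\frac14$, independently over $i$.

The word contains at most $M2^{J'}\le Q$ copies of each $W_j$. So, with probability at least $1-KQ4^{-q}\ge\frac12$,
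\begin{equation}\label{eq:good}
\text{for no }o\text{ does a copy of }W_{j(o)}\text{ have its whole head fast for }o .
\end{equation}

Assume \eqref{eq:good}, and take any devices $k_1,\dots,k_{n+1}$. Define the cost of a copy as the sum of its $c_i$. We claim that every copy of $W_{J'}$ costs more than $2^{J'}\Lambda/2$.

Suppose that one does not. Passing repeatedly to the cheaper of the two subcopies gives nested copies of $W_{J'},\dots,W_0$, in which the copy of $W_j$ costs at most $2^j\Lambda/2$. Let $o=k_{i_0}$ for an index $i_0$ in the innermost copy. The chosen copy of $W_{j(o)}$ contains $i_0$ and costs at most $r(o)$. For every $i$ in its head, we thus have $\tau_{k_i}Y_{k_i,i}\le r(o)$. The triangle inequality along the devices between positions $i$ and $i_0$ also gives $\rho(o,k_i)\le r(o)$. So the whole head is fast for $o$, contradicting \eqref{eq:good}.

By Lemma~\ref{lem:path}, on the event \eqref{eq:good} no device knows coordinate $n$ before time $M2^{J'}\Lambda/2=\Omega(\Lambda_JQ/\iota)$. This proves (b). \qed

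\section{Proof of Theorem~\ref{thm:het}}
\paragraph{Part (a): schedule.}
Here let $J$ be the least integer with $4^J\ge4\sigma^2/\eps^2$, and let $\lambda$ be the least even integer with
\[
\lambda\ge2+2^{J+1}/K+\delta D/L .
\]
Call level $j$ \emph{global} if $2^j\lambda\ge D$, and \emph{local} otherwise. Level $J$ is global because $2^J\ge D$.

Use slots of length $2$. The first half of each slot is for a local request and the second half for a global one. Doubling all $\tau_k$ at most doubles $R_o$, so \eqref{eq:unitR} and the proof of Theorem~\ref{thm:schedule} schedule the local requests.

For a global level $j$, all devices are within distance $r=2^j\lambda$ of the leader. Each has at least $2\lfloor r/2\rfloor=r$ slots in the middle third of the window. The global requests inside that window, including the request itself, need from each device at most
\[
\sum_{j'\le j}2^{j-j'}\big(1+4^{j'}/K\big)\le2^j\big(2+2^{J+1}/K\big)\le r
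\]
slots. Greedy assignment by increasing level therefore succeeds on every device.

\paragraph{Part (a): error.}
Let $V^2=\sum_{s=1}^{T-1}\|x_s-x_{s-1}\|^2$. For $j<J$, let $Z_j(t)$ be the mean of $\|x_s-x_{s-1}\|$ over $s\in(a_{j+1}(t),a_j(t)]$, and let $Z_J=0$. Lemma~\ref{lem:bessel}(a), applied to the cumulative path length, gives $\sum_tZ_j(t)^2\le2V^2$. Hence $\sum_t(Z_j(t)+Z_{j+1}(t))^2\le8V^2$.

Split each $\zeta_{j,i}$ in \eqref{eq:et} into its conditional mean and a martingale difference. For $j<J$, a single sample of $w_j$ from any device has conditional second moment at most $L^2(Z_j+Z_{j+1})^2$. Every request averages at least $4^j$ independent samples. By orthogonality, the martingale parts of the $e_t$ have total expected squared norm at most
\[
T\sigma^2/4^J+128JL^2\,\E V^2 .
\]

The conditional mean vanishes at global levels. At a local level it is an average of the vectors $w_j[s\mapsto(\nabla F^{(k)}-\nabla F)(x_s)]$, so its norm is at most $\delta(Z_j+Z_{j+1})$. By Minkowski's inequality, the contribution of these means to $(e_t)_{t<T}$ has $\ell_2$ norm at most
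\[
\sum_{j:\,2^j<D/\lambda}2^{j+2}\sqrt8\,\delta V\le8\sqrt8\,\frac{\delta D}\lambda V\le8\sqrt8\,LV .
\]
Combining the two parts,
\[
\sum_{t<T}\E\|e_t\|^2\le\frac{2T\sigma^2}{4^J}+(256J+1024)L^2\,\E V^2\le\frac{T\eps^2}2+36^2JL^2\eta^2\sum_{t<T}\E\|u_t\|^2 .
\]
Take $\eta=1/(37L\sqrt J)$. Summing \eqref{eq:descent} gives $\E\|\nabla F(\hat x)\|^2\le74\sqrt JL\Delta/T+\eps^2/2$. So $T=\lceil148\sqrt JL\Delta/\eps^2\rceil$ suffices, and the time $9\lambda(T+2^J)$ has the stated order.

\paragraph{Part (b).}
Homogeneous instances are admissible, so Theorem~\ref{thm:lower}(a) supplies the terms without $\delta$. For the remaining term we use the odd--even splitting of \cite{shamir,lu}.

Take the constant word of scale $0$, and split \eqref{eq:H} as $H_{\rm odd}+H_{\rm even}$ by the parity of $i$. Let $A$ and $A'$ be the two sets of devices. Give $(K/|A|)H_{\rm odd}$ to each device of $A$, $(K/|A'|)H_{\rm even}$ to each device of $A'$, and $0$ to the others, all with exact oracles. The average is $H$. The local gradients and their differences from $\nabla H$ are $5C_1$-Lipschitz.

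Rescale as before, now with $\beta=30C_1\eps/\delta$. The Lipschitz constants become $\delta/2\le L$. Assumption~\ref{as:gap} holds for $n=\lfloor\delta\Delta/(360C_1\eps^2)\rfloor$, which is at least $2$ for large $C$. At a point supported on coordinates below $i$, only the $i$-th term of \eqref{eq:H} can have a nonzero partial derivative of index at least $i$. In the proof of Lemma~\ref{lem:path}, with all $Y_{k,i}=1$, the devices $k_1,\dots,k_n$ therefore alternate between $A$ and $A'$. The time is at least $(n-1)D'=\Omega(\delta D'\Delta/\eps^2)$. \qed

\end{document}
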